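# LS-Decomposition without Independence: Exact Data Recovery under Bursty and Correlated Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor networks lose and corrupt readings in bursts, and one bad link affects every node behind it. Near-optimal guarantees for recovering a low-rank data matrix, however, assume independent faults. Worst-case guarantees allow dependence, but tolerate only a fraction of order $1/r$ of anomalies at rank $r$. In this paper, we show that independence is unnecessary. First, we prove that LS-Decomposition is exact and stable whenever the numbers of clean and of anomalous readings in each fixed set obey one-sided tail bounds. Second, we prove that without anomalies it suffices that any $k$ given readings are all lost with probability at most $(1-p)^k$. Third, we treat Markov faults with memory $b$ on a routing tree with branches of size $s$. For $N$ nodes, $T$ slots and incoherence $\mu$, a delivery rate of order $\mu r\max(s/N,b/T)\log(N+T)\log(2\mu r)$ suffices, with a constant fraction of arbitrary anomalies. This rate is optimal up to the last factor. The proofs use a compression argument and a union bound in place of dual certificates and matrix concentration.

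## I. Introduction

The readings of a wireless sensor network form a matrix, with one row per node and one column per time slot. This matrix is close to low rank, but the sink receives only part of it, and some of the received values are grossly wrong. Liu, Wang, Kong, Qiu and Wu [1] documented both defects in three deployments. They proposed to recover the data by *LS-Decomposition*, a convex program that splits the received matrix into a low-rank part and a sparse part.

However, the causes of faults listed in [1] are poor links, collisions on multi-hop paths and malfunctioning sensors. None of these acts independently on different readings. A link stays bad for many slots and silences a whole subtree. A broken sensor reports a long run of wrong values. Measured loss patterns contain such runs and blocks [2]. The analysis in [1] borrows a dual certificate built for uniformly random faults, so it does not cover these patterns.

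The difference is large. With a constant fraction of independent anomalies, the known theorems allow rank nearly linear in the dimension. If the same anomalies arrive in bursts, those theorems do not apply, and the worst-case theorems allow only bounded rank.

In this paper, we prove near-optimal guarantees for the program of [1] with no independence assumption.

- Firstly, we show that scalar tail bounds on counts imply exact and stable recovery (Theorem 1). The joint law of the faults is otherwise arbitrary. The anomaly values may be chosen after the fault pattern is seen.
- Secondly, for matrix completion we need only a bound on the probability that a given set of readings is missed entirely (Theorem 2).
- Thirdly, we determine the cost of bursts and of routing, up to a factor $\log(2\mu r)$ (Corollary 1 and Theorem 3). The two costs combine as a maximum, not as a product. In particular, bursts of length up to $T/N$ do not change the order of the required delivery rate.

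Section II reviews related work, Section III sets up the model, and Section IV recalls the independent case. The main theorems are in Section V, and Section VI applies them to networks. Section VII explains the method, Section VIII gives the lower bound, and Section IX concludes. All proofs are in the appendix.

## II. Related Work

We first discuss recovery guarantees, and then the sources of our tools.

Exact matrix completion from uniform samples was established in [3], [4] and sharpened in [5]–[7]. The optimal order was reached recently in [8]; see also [9]. Gross errors are treated in [10]–[14]. These analyses rely on independent or uniformly drawn entries, through golfing schemes, moment expansions or leave-one-out arguments.

Deterministic results allow any pattern, but limit the faults to a fraction $O(1/(\mu r))$ of each row and column [13], [15], [16]. Results based on the spectral gap of the observation pattern need order $r^2$ observations per row, together with a further incoherence condition [17]. Semi-random models allow arbitrary observations on top of an independent sample [18]. Our patterns need not contain an independent sample of any useful density. To our knowledge, no earlier exact recovery theorem has nearly linear dependence on the rank under hypotheses like ours.

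Bounds on the probability of missing each fixed set do not transfer thresholds from the independent model in general. The threshold of a monotone property can be polynomially far from the one that a union bound certifies [19]. Theorem 2 shows that for matrix completion this gap is at most of order $\log(2\mu r)$.

Our fault condition is modeled on exponentially bounded burstiness in queueing networks [20]. Turning a mistake bound into a short description is a classical idea [21], and counting sign patterns gives approximate prediction guarantees for low-rank matrices [22]. Online matrix prediction is studied in [23], [24]. Lemma 4 is a variant of the log-determinant method of [25]–[27]. Lemma 3 combines matching pursuit with Maurey's sampling argument, as in the entropy estimates of [28], [29]. The new steps are Lemmas 5 and 6, which turn these approximations into *exact* recovery conditions.

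## III. System Model and Problem Statement

### A. Notations

Matrices have size $N\times T$ unless stated otherwise, and $n=N+T$. We write $X^*$ for the transpose. The spectral, nuclear and Frobenius norms are $\|X\|$, $\|X\|_*$ and $\|X\|_F$. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise. The letters $c,C,C_1,C_2$ denote positive absolute constants.

A *line* $\ell$ is a row or a column. Its length $|\ell|$ is $T$ for a row and $N$ for a column. For a quantity $x_\ell$ indexed by lines, $x_i$ refers to row $i$ and $x_j$ to column $j$.

Let $U,V$ hold the top $r$ left and right singular vectors of the true data matrix $L$. Put
$$P_U=UU^*,\qquad P_V=VV^*,\qquad H^\perp=(I-P_U)H(I-P_V).$$
Let $\Delta=\|L^\perp\|_*$ be the sum of the remaining singular values of $L$.

### B. Measurement Model

The readings are $R=L+S+Z$, where $S$ holds the anomalies and $Z$ the noise. The sink receives the entries in $\mathcal O$. This set is the disjoint union of the *clean* set $\mathcal G$, on which $S$ vanishes, and the *anomalous* set $\Omega$. The noise satisfies $\|\mathcal P_{\mathcal O}Z\|_F\le\delta$, where $\mathcal P_{\mathcal O}$ sets the entries outside $\mathcal O$ to zero.

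The matrix $L$ is fixed. The pair $(\mathcal G,\Omega)$ is random, and its law may depend on $L$.

### C. Network Model

Partition the nodes into $s$ groups and the slots into $b$ groups. A *cell* is the product of a node group and a slot group. Define the *effective dimension*
$$n_*=\min(N/s,\;T/b).$$
Our hypotheses concern only sets that lie inside one cell. Nothing is assumed about the dependence between cells. The choice $s=b=1$ is allowed, and the recovery program never uses the partition.

**Definition 1.** Let $p,\varepsilon\in(0,1]$ and $\beta\ge1$. The faults are *$(p,\varepsilon,\beta)$-regular* if, for every fixed set $A$ inside a cell and every $x\ge0$,
$$
\mathbb P\big(|\mathcal G\cap A|<p|A|-x\big)\le e^{-x/\beta},\qquad
\mathbb P\big(|\Omega\cap A|>(1-\varepsilon)p|A|+x\big)\le e^{-x/\beta}. \tag{1}
$$

Thus clean readings arrive at rate at least $p$, anomalies arrive at a smaller rate, and $\beta$ measures how much they clump.

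### D. Problem Statement

**Problem 1.** For which laws of $(\mathcal G,\Omega)$ is $L$ recovered by the LS-Decomposition program of [1],
$$
\min_{L',S'}\ \|L'\|_*+\lambda\|S'\|_1\quad\text{s.t.}\quad\|\mathcal P_{\mathcal O}(R-L'-S')\|_F\le\delta\ ? \tag{2}
$$

## IV. Existing Results for Independent Faults

### A. Conditions for Unique Solution

Write $\nu=\mu r\ge1$. The incoherence conditions used in [1], [10] are
$$
\max_i\|U^*e_i\|^2\le\nu/N,\qquad\max_j\|V^*e_j\|^2\le\nu/T, \tag{3}
$$
$$
\|UV^*\|_\infty\le\gamma:=\sqrt{\nu/(NT)}. \tag{4}
$$
Condition (4) is unnecessary for matrix completion. With anomalies, there is a planted clique obstruction to removing it [6].

### B. Existing Main Results

Take $N=T$, let $L$ have rank $r$, and observe entries independently with probability $p$. Under (3), nuclear norm minimization is exact with high probability once $p\ge C\nu\log n/N$ [8]. The earlier bound was $C\nu\log n\log(2\nu)/N$ [7]. Under (3) and (4), the rate $C\nu\log^2 n/N$ also tolerates a small constant fraction of independently placed anomalies with fixed signs [12]. We use these results only for comparison.

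## V. Conditions and Performance Guarantees for Dependent Faults

### A. Losses and Anomalies

**Theorem 1.** Suppose that $L$ obeys (3) and (4), that the faults are $(p,\varepsilon,\beta)$-regular, and that
$$
p\ \ge\ \frac{C_1}{\varepsilon^4}\cdot\frac{\beta\nu}{n_*}\,\log n\,\log\frac{2\nu}{\varepsilon}. \tag{5}
$$
Set $\lambda=4\gamma/(\varepsilon p)$. With probability at least $1-n^{-10}$, the following holds simultaneously for all $S$, $Z$ and $\delta$ allowed in Section III-B. Every solution $(\hat L,\hat S)$ of (2) satisfies
$$
\|\hat L-L\|_1\ \le\ \frac{\Delta}{\gamma}+\frac{4\delta\sqrt{|\mathcal O|}}{\varepsilon p}. \tag{6}
$$
In particular, if $L$ has rank $r$ and $\delta=0$, then $\hat L=L$ and $\hat S=\mathcal P_{\mathcal O}S$.

**Remark 1.** Let $\varepsilon$ be fixed, $\Delta=0$ and $|\mathcal O|=O(pNT)$. Then (6) bounds the mean absolute error by a constant times the noise level $\delta/\sqrt{|\mathcal O|}$ of one reading. The rank need not be known, because $\nu$ may be taken to be the largest value allowed by (5).

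### B. Losses Alone

Without anomalies, a weaker hypothesis is enough and (4) can be dropped.

**Theorem 2.** Let $L$ have rank $r$ and obey (3). Let $p\in(0,1]$, and suppose that
$$
\mathbb P(\mathcal O\cap A=\emptyset)\le(1-p)^{|A|}\quad\text{for every set $A$ inside a cell}. \tag{7}
$$
If $p\ge C_2\,\nu\log n\log(2\nu)/n_*$, then with probability at least $1-n^{-10}$, $L$ is the unique minimizer of $\|L'\|_*$ subject to $\mathcal P_{\mathcal O}L'=\mathcal P_{\mathcal O}L$.

**Remark 2.** Suppose that each node reports once in each frame of $F\ge2$ slots, at independent uniform times. Then (7) holds with $s=b=1$ and $p=1/F$, since $1-a/F\le(1-1/F)^a$ for integers $0\le a\le F$. This pattern contains no independent sample of useful density. An independent sample with many more than $\sqrt{NT}$ entries almost always has two in the same frame of one node.

## VI. Dependent Faults in Wireless Sensor Networks

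The *status* of a reading is whether it is lost, clean or anomalous. Fix $p_0,\varepsilon_0\in(0,1]$ and put $q_0=(1-\varepsilon_0)p_0$. Assume that each reading is clean with probability at least $p_0$ and anomalous with probability at most $q_0$. We consider three mechanisms.

**(a) Bursts on a routing tree.** The nodes form branches of at most $s$ nodes, namely the subtrees attached to the sink. Each branch has a stationary finite-state Markov chain, and these chains are independent. The status of a reading is a function of the current state of its branch. The $b$-step transition operator of each chain has norm at most $1/2$ on the mean-zero functions in $L^2$ of the stationary law.

For example, each link and each sensor may switch between good and bad as an independent two-state chain, with second eigenvalue at most $1-1/b$ in modulus. A reading arrives if every link on its route is good, and is then anomalous if its sensor is bad.

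**(b) Local interference.** The statuses are functions of independent random sources, such as decisions to transmit. Each source affects at most $k$ readings of any cell.

**(c) Bounded joint failure probabilities.** Every set $A$ inside a cell satisfies $\mathbb P(A\subseteq\Omega)\le q_0^{|A|}$ and $\mathbb P(A\cap\mathcal G=\emptyset)\le(1-p_0)^{|A|}$.

**Lemma 1.** In each case the faults are $(p,\varepsilon_0/2,\beta)$-regular with $p=(1-\varepsilon_0/10)^2p_0$. One may take $\beta=50/\varepsilon_0$ in (a) and (c), and $\beta=50k/\varepsilon_0$ in (b). In (a), each of the $s$ node groups contains at most one node of each branch, and the slots are grouped by their residue modulo $b$.

Theorem 1 and Lemma 1 give the following.

**Corollary 1.** In case (a), under (3) and (4), the conclusion of Theorem 1 holds whenever
$$
p_0\ \ge\ \frac{C}{\varepsilon_0^5}\,\mu r\,\max\Big(\frac sN,\frac bT\Big)\log n\,\log\frac{2\mu r}{\varepsilon_0}.
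$$

At constant loss and anomaly rates, $\mu r$ may therefore be as large as $\min(N/s,T/b)$, up to logarithmic factors.

## VII. Compression Approach

We construct a small family of sets that does not depend on the faults. We then show that recovery succeeds whenever the faults behave well on this family. Assume $n\ge16$ in this section.

### A. Simple Sets

Index the coordinates of $\mathbb R^n$ by lines. A *move* is a pair $(z,\eta)$. Here $z$ is the basis vector of a row plus or minus the basis vector of a column, and $\eta\in\{\pm2^{-1},\dots,\pm2^{-n}\}$. The move acts on positive definite $n\times n$ matrices by
$$
P\ \longmapsto\ \Big(P^{-1}+\eta\,\frac{zz^*}{z^*Pz}\Big)^{-1}. \tag{8}
$$
There are $4NTn\le n^3$ moves. We use two kinds of *atoms*.

- The matrices $e_ie_j^*P_V$, $P_Ue_ie_j^*$ and $P_Ue_ie_j^*P_V$ are atoms of cost $1$.
- Apply $k\ge1$ moves to the identity. The $N\times T$ off-diagonal block of the result is an atom of cost $k$.

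**Definition 2.** Take a cell $\mathcal C$, a real linear combination $X$ of atoms, a number $u>0$ and a family of lines. Start from $\{(i,j)\in\mathcal C:|X_{ij}|>u\}$, and either remove or add all entries of $\mathcal C$ on those lines. The resulting set is *$k$-simple* if the number of lines plus the total cost of the atoms is at most $k$.

A $0$-simple set is empty.

**Lemma 2.** For $k\ge1$, there are at most $n^{10k}$ sets that are $k$-simple.

### B. Approximation by Few Atoms

Say that a function $K(t)$ has *budget* $w$ if there are numbers $d_1,d_2,\ldots\ge0$ with $\sum d_k^2\le w$ and $K(t)\le\#\{k:d_k>t\}$. In that case
$$
K(t)\le w/t^2,\qquad\sum_t t^2K(t)\le\tfrac43w, \tag{9}
$$
where the sum runs over the powers of two in the domain of $K$.

**Lemma 3.** Let $\Pi$ be an orthogonal projection with diagonal entries at most $a$. For $x$ in its range, let $K_x(t)$ be the least number of columns of $\Pi$ whose span contains a vector within $t$ of $x$ in $\ell_\infty$.

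1. The function $K_x$ has budget $a\|x\|_2^2$.
2. If $x=\Pi y$ and $h=a\|y\|_1$, then $K_x(t)\le(3h/t)\,\mathbf 1\{t<h\}$.

**Lemma 4.** Let $X_{ij}=\langle f_i,f_j\rangle$, where each line $\ell$ has a vector $f_\ell$ of norm at most $1$. For $t\ge n^{-2}$, let $K(t)$ be the least cost of an atom within $t$ of $X$ in $\ell_\infty$, with $K(t)=0$ if $\|X\|_\infty\le t$. Then $K$ has budget $128\sum_\ell\|f_\ell\|^2$.

### C. Deterministic Recovery Conditions

**Lemma 5.** Assume (3). Let $p,\varepsilon\in(0,1]$, $B\ge1$, $\alpha=\varepsilon/320$ and $\Lambda=\log(\nu^2/\alpha^4)$. Suppose that $pn_*\ge300B\nu\Lambda/\alpha^4$. Suppose also that, for every $k$, every $k$-simple set $A$ satisfies
$$
|\mathcal G\cap A|\ge p|A|-Bk,\qquad|\Omega\cap A|\le(1-\varepsilon)p|A|+Bk. \tag{10}
$$
Then every matrix $H$ satisfies
$$
\sum_{\mathcal G}|H_{ij}|-\sum_\Omega|H_{ij}|\ \ge\ \varepsilon p\Big(\frac78\|H\|_1-\frac{\|H^\perp\|_*}{8\gamma}\Big). \tag{11}
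$$

**Lemma 6.** Let $L$ have rank $r$ and obey (3), and let $n\ge300\nu$. Suppose that $H\ne0$ and $\|L+H\|_*\le\|L\|_*$. Then, for some $k\ge1$, the support of $H$ contains a $k$-simple set $A$ with
$$
|A|\ \ge\ \frac{c\,n_*}{\nu\log(2\nu)}\,k .
$$

In other words, every error that nuclear norm minimization could make is nonzero throughout a set that is large compared with its description.

## VIII. Evaluation of the Bounds

**Theorem 3.** Let $r$ be a power of two dividing $N$, and let $b,\beta$ be positive integers such that $rb\beta$ divides $T$. Suppose that
$$
0<p\le\min\Big(\frac14,\ \frac{\beta rb}{8T}\log(Nr)\Big).
$$
Group the slots modulo $b$, and group the nodes in any way. There are a rank-$r$ matrix $L$ obeying (3) and (4) with $\mu=1$, and $(p,1,\beta)$-regular faults with $\Omega=\emptyset$, that have the following property. With probability at least $1-e^{-\sqrt{Nr}}$, some rank-$r$ matrix $L'\ne L$ obeys (3) and (4) with $\mu=2$ and agrees with $L$ on $\mathcal O$. For $\beta=1$, these faults also satisfy (7).

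Transposing gives the same statement with $s/N$ in place of $b/T$. Hence, for fixed $\varepsilon$ and $\mu$ and for $\log N\asymp\log T$, no recovery method can improve the rates in Theorems 1 and 2 by more than a factor $O(\log(2r))$. At bounded rank the rates are optimal up to a constant.

## IX. Conclusion

LS-Decomposition recovers a low-rank matrix under dependent losses and anomalies, provided that counts over fixed sets satisfy one-sided tail bounds. Bursts and routing replace the dimension $\min(N,T)$ by $\min(N/s,T/b)$.

Two quantitative questions remain. The factor $\log(2\nu)$ is unnecessary for independent matrix completion [8], and we do not know whether it is needed under (7). We have also not optimized the dependence on $\varepsilon$.

## Appendix: Proofs

We use three elementary facts. First, a line $\ell$ meets at most $|\ell|/n_*$ cells. Hence, for $x_\ell\ge0$,
$$
\sum_{\mathcal C}\ \sum_{\ell\text{ meets }\mathcal C}x_\ell\ \le\ \frac1{n_*}\sum_\ell|\ell|\,x_\ell. \tag{12}
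$$
Second, rescaling the two factors of a singular value decomposition writes any matrix $X$ as
$$
X_{ij}=\langle f_i,f_j\rangle,\qquad\sum_\ell|\ell|\,\|f_\ell\|^2=2\sqrt{NT}\,\|X\|_*. \tag{13}
$$
Third, $\|X\|_*\ge\langle UV^*,X\rangle+\|X^\perp\|_*$ for every $X$. Applied to $X=L+H$, this gives
$$
\|L+H\|_*\ \ge\ \|L\|_*-2\Delta+\langle UV^*,H\rangle+\|H^\perp\|_*. \tag{14}
$$

### A. Proof of Lemma 1

Put $\zeta=\varepsilon_0/10$ and $y=\zeta/4$, and put $k=1$ in cases (a) and (c). We claim that every $A$ inside a cell satisfies
$$
\mathbb E(1+y)^{|\Omega\cap A|/k}\le e^{y(1+\zeta)q_0|A|/k},\qquad
\mathbb E(1-y)^{|\mathcal G\cap A|/k}\le e^{-y(1-\zeta)p_0|A|/k}. \tag{15}
$$
We have $\log(1+y)\ge y/(1+y)\ge\zeta/5$ and $y\le-\log(1-y)\le y/(1-y)$. So (15) and Markov's inequality give tail bounds as in (1), with $\beta=5k/\zeta$, clean rate $(1-\zeta)^2p_0$ and anomaly rate $(1+\zeta)^2q_0$. The ratio of the second rate to the first is at most $(1-\varepsilon_0)(1+5\zeta)\le1-\varepsilon_0/2$. It remains to prove (15).

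**Case (a).** We follow the operator method of [30], [31]. Different nodes of a cell are independent, so it suffices to treat one node. Let $E$ be the projection onto constants in $L^2$ of the stationary law, and let $Q=E+(I-E)/\sqrt2$. The transition operator between two slots of the cell has the form $QP'Q$ with $\|P'\|\le1$.

Let $F_1,F_2,\ldots$ be events determined by the state at successive slots of $A$. Let $D_m$ be multiplication by $1\pm y\mathbf 1_{F_m}$. Since $Q$ fixes constants,
$$
\mathbb E\prod_m(1\pm y\mathbf 1_{F_m})\le\prod_m\|QD_mQ\|.
$$
Let $F_m$ have probability $a$. Write a unit vector as $g=g_0+g'$, with $g_0$ constant and $g'$ of mean zero. Then
$$
\begin{aligned}
\langle g,QD_mQg\rangle&=g_0^2+\tfrac12\|g'\|^2\pm y\,\big\|\mathbf 1_{F_m}(g_0+g'/\sqrt2)\big\|^2\\
&\le g_0^2\big(1\pm y(1\pm\zeta)a\big)+\big(\tfrac12+y/\zeta\big)\|g'\|^2 .
\end{aligned}
$$
The last coefficient is $3/4$, which is at most the first. As $QD_mQ$ is positive semidefinite, its norm is at most $1\pm y(1\pm\zeta)a$. This proves (15).

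**Case (b).** Finner's inequality [32] states that $\mathbb E\prod\phi_m\le\prod(\mathbb E\phi_m^k)^{1/k}$ for nonnegative functions of independent sources, if each source enters at most $k$ of the functions. Apply it to $\phi_m=(1\pm y\mathbf 1_{F_m})^{1/k}$, where $F_m$ is the event that the $m$th reading of $A$ is anomalous (for $+$) or clean (for $-$).

**Case (c).** As in [33], expand the products over $A$ of $1+y\mathbf 1_\Omega$ and of $(1-y)+y\mathbf 1_{\mathcal G^c}$. All coefficients are nonnegative. The expectations are therefore at most $(1+yq_0)^{|A|}$ and $(1-yp_0)^{|A|}$. ∎

### B. Proofs of Lemmas 2–4

**Lemma 2.** Regard a line as an item of cost $1$. There are at most $2n^{3a}$ lines and atoms of cost $a$. Hence there are at most $(4n^3)^k$ lists of total cost at most $k$.

Fix a list and rescale so that $u=1$. The coefficients of $X$ range over a space of dimension at most $k$. The hyperplanes $X_{ij}=1$ cut this space into at most $(NT+1)^k\le n^{2k}$ open regions. Every set $\{X_{ij}>1\}$ arises from one of these regions, as one sees by shrinking $X$ slightly. The set $\{|X_{ij}|>1\}$ is a union of two such sets.

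Finally, choose the cell and whether the lines are added or removed. The total is at most $2n^2(4n^3)^kn^{4k}\le n^{10k}$. ∎

**Lemma 3.** Start with the residual $\xi=x$. At step $k$, choose $j$ with $|\xi_j|=\|\xi\|_\infty=:d_k$, and subtract from $\xi$ its projection onto $\Pi e_j$. The residual stays in the range of $\Pi$, so $\langle\xi,\Pi e_j\rangle=\xi_j$. Thus $\|\xi\|_2^2$ falls by at least $d_k^2/a$. Stopping when first $d_k\le t$ proves part 1.

For part 2, we have $\|x\|_\infty\le h$, so assume $t<h$. Put $k=\lceil h/t\rceil$. Draw $k$ independent indices $j$ with probabilities $|y_j|/\|y\|_1$, and average the vectors $\|y\|_1\operatorname{sign}(y_j)\Pi e_j$. The average has mean $x$, and its mean squared distance from $x$ is at most $a\|y\|_1^2/k$. Fix an outcome within this distance and apply part 1 to the remainder. We get $K_x(t)\le k+h^2/(kt^2)\le3h/t$. ∎

**Lemma 4.** Let $\bar P$ be the identity plus the Gram matrix of the $f_\ell$. Its off-diagonal block is $X$. Define
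$$
D(P)=\operatorname{tr}(\bar PP^{-1})-\log\det(\bar PP^{-1})-n .
$$
Then $D(P)\ge0$ for all positive definite $P$, and $D(I)\le\sum\|f_\ell\|^2$. The move (8) changes $D$ by $\eta x-\log(1+\eta)$, where $x=z^*\bar Pz/z^*Pz$.

Start at $P=I$. Let $\hat X$ be the off-diagonal block of the current $P$, and let $d=\min(1,\|X-\hat X\|_\infty)$. Stop if $d\le n^{-2}$.

Otherwise, take an entry with error at least $d$. The two vectors $z$ of that entry give values of $z^*(\bar P-P)z$ that differ by four times the error. So one of them has $|z^*(\bar P-P)z|\ge2d$. Since $z^*\bar Pz\le6$,
$$
|x-1|\ge\frac{2d}{6+2d}\ge\frac d4.
$$
Choose $\eta$ with sign opposite to $x-1$ and with $|\eta|$ a power of two in $(d/16,d/8]$. This is a legal move because $n\ge16$. It changes $D$ by at most
$$
\eta(x-1)+\eta^2\le-|\eta|d/8\le-d^2/128 .
$$
The successive values of $d$ therefore satisfy $\sum d_k^2\le128\sum\|f_\ell\|^2$. For $n^{-2}\le t<1$, accuracy $t$ is reached after at most $\#\{k:d_k>t\}$ moves. For $t\ge1$, we have $K(t)=0$. ∎

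### C. Proof of Lemma 5

The hypothesis implies $n\ge n_*\ge\nu/\alpha^4$. Put $\Phi=\|H\|_1+\|H^\perp\|_*/\gamma$, and write
$$
H=HP_V+P_UH-P_UHP_V+H^\perp. \tag{16}
$$
Factor $H^\perp$ as in (13). Let $H_\ell$ be the restriction of $H$ to the line $\ell$, and define
$$
m_\ell=\|f_\ell\|^2,\qquad h_\ell=\frac{\nu\|H_\ell\|_1}{|\ell|},\qquad h_0=\frac{\nu^2\|H\|_1}{NT},\qquad
u_\ell=\alpha\Big(\frac{m_\ell}{\sqrt\nu}+\frac{h_\ell}\nu+\frac{h_0}{\nu^2}\Big).
$$
Then
$$
\sum_\ell|\ell|m_\ell\le2\sqrt\nu\,\Phi,\qquad\sum_\ell|\ell|h_\ell\le2\nu\Phi,\qquad\sum_\ell|\ell|u_\ell\le4\alpha\Phi. \tag{17}
$$

**Step 1. Approximate $H$ at one level.** Fix a level $u>0$ and a cell $\mathcal C$, and put $t=\alpha u$. Among the lines that meet $\mathcal C$, *discard* those with $u_\ell>u$ and *keep* the rest. We build a combination $X$ of atoms such that $|H_{ij}-X_{ij}|\le5t$ whenever row $i$ and column $j$ are kept. If no line is kept, take $X=0$.

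Apply Lemma 3(2) with $\Pi=P_V$ to each kept row of $H$, and with $\Pi=P_U$ to each kept column. This approximates each of the first two terms of (16) within $t$. The cost for line $\ell$ is at most
$$
\frac{3h_\ell}{\alpha u}\,\mathbf 1\{\alpha h_\ell/\nu\le u<h_\ell/\alpha\}. \tag{18}
$$
The projection $H\mapsto P_UHP_V$ has diagonal entries at most $\nu^2/(NT)$. So the same lemma approximates the third term within $t$, at cost at most
$$
\frac{3h_0}{\alpha u}\,\mathbf 1\{\alpha h_0/\nu^2\le u<h_0/\alpha\}. \tag{19}
$$

For the last term, put $\tau=\sqrt\nu\,u/\alpha$. Every kept line has $m_\ell\le\tau$. Replace $f_\ell$ by zero unless $\ell$ is kept and $m_\ell>t^2/\tau$. This changes an entry on two kept lines by at most $t$. Apply Lemma 4 to the vectors $f_\ell/\sqrt\tau$, with accuracy $t/\tau=\alpha^2/\sqrt\nu\ge n^{-2}$, and multiply the atom by $\tau$. This adds an error of at most $t$. By (9), the cost is at most
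$$
\sum_{\ell\text{ meets }\mathcal C}\frac{128\sqrt\nu\,m_\ell}{\alpha^3u}\,\mathbf 1\{\alpha m_\ell/\sqrt\nu\le u<\sqrt\nu\,m_\ell/\alpha^3\}. \tag{20}
$$

**Step 2. Add up the costs.** Let $k(u,\mathcal C)$ be the number of discarded lines plus the bounds (18)–(20), where (18) is summed over the lines meeting $\mathcal C$. The integral of $du/u$ over each range in (18)–(20) is at most $\Lambda$. There are $sb$ cells, and
$$
sb\,h_0\le\nu^2\Phi/n_*^2\le\nu\Phi/n_* .
$$
Hence (12) and (17) give
$$
\int_0^\infty\sum_{\mathcal C}k(u,\mathcal C)\,du
\le\frac\Phi{n_*}\Big(4\alpha+\frac{9\nu\Lambda}\alpha+\frac{256\nu\Lambda}{\alpha^3}\Big)
\le\frac{300\nu\Lambda\Phi}{\alpha^3n_*}\le\frac{\alpha p\Phi}B. \tag{21}
$$

**Step 3. Compare level sets.** Let $\mathcal D$ be the set of entries of $\mathcal C$ on discarded lines. Inside $\mathcal C$, define
$$
A^-=\{|X_{ij}|>(1+5\alpha)u\}\setminus\mathcal D,\qquad A^+=\{|X_{ij}|>(1-5\alpha)u\}\cup\mathcal D .
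$$
Both sets are $\lfloor k(u,\mathcal C)\rfloor$-simple. Inside $\mathcal C$, they satisfy
$$
\{|H_{ij}|>(1+10\alpha)u\}\setminus\mathcal D\ \subseteq A^-\subseteq\{|H_{ij}|>u\}\subseteq A^+\subseteq\{|H_{ij}|>(1-10\alpha)u\}\cup\mathcal D .
$$
Apply the first inequality of (10) to $A^-$ and the second to $A^+$. Then sum over cells and integrate over $u$. By (17), the integral of $\sum_{\mathcal C}|\mathcal D|$ is at most $4\alpha\Phi$. With (21), we obtain
$$
\sum_{\mathcal G}|H_{ij}|\ge\frac{p\|H\|_1}{1+10\alpha}-5\alpha p\Phi,\qquad
\sum_\Omega|H_{ij}|\le\frac{(1-\varepsilon)p\|H\|_1}{1-10\alpha}+5\alpha p\Phi .
$$
Now $1/(1+10\alpha)\ge1-10\alpha$ and $1/(1-10\alpha)\le1+20\alpha$. So the difference of the two sums is at least $\varepsilon p\|H\|_1-40\alpha p\Phi$. Since $40\alpha=\varepsilon/8$, this is (11). ∎

### D. Proof of Theorem 1

Put $B=21\beta\log n$. For $C_1$ large enough, (5) implies $n\ge16$ and the numerical hypothesis of Lemma 5. By (1) and Lemma 2, condition (10) fails with probability at most
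$$
2\sum_{k\ge1}n^{10k}n^{-21k}\le n^{-10}.
$$
This event depends only on $(\mathcal G,\Omega)$. Outside it, (11) holds for every $H$.

Take $H=\hat L-L$. Both $(\hat L,\hat S)$ and $(L,\mathcal P_{\mathcal O}S)$ are feasible for (2). Hence $\mathcal P_{\mathcal O}\hat S=\mathcal P_{\mathcal O}(S-H)+E$, where $E$ is supported on $\mathcal O$ and $\|E\|_F\le2\delta$. It follows that
$$
\|\hat S\|_1\ge\|\mathcal P_{\mathcal O}S\|_1+\sum_{\mathcal G}|H_{ij}|-\sum_\Omega|H_{ij}|-2\delta\sqrt{|\mathcal O|}.
$$
By (4), $|\langle UV^*,H\rangle|\le\gamma\|H\|_1$. Combine these bounds with (11), (14), the optimality of $(\hat L,\hat S)$ and the identity $\lambda\varepsilon p=4\gamma$. The result is
$$
\tfrac52\gamma\|H\|_1+\tfrac12\|H^\perp\|_*\le2\Delta+2\lambda\delta\sqrt{|\mathcal O|},
$$
which implies (6). If $\Delta=\delta=0$, then $H=0$. Feasibility then fixes $\hat S$ on $\mathcal O$, and optimality makes it zero elsewhere. ∎

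### E. Proof of Lemma 6

**Step 1. Bound the entries of $H$ by line weights.** Consider decompositions $H=FV^*+UG^*+X$. Let $F_i$ and $G_j$ be the rows of $F$ and $G$, and put $h_i=\sqrt{\nu/T}\,\|F_i\|$ and $h_j=\sqrt{\nu/N}\,\|G_j\|$. Define a norm by minimizing over decompositions:
$$
\|H\|_\diamond=\min\Big(\sum_\ell|\ell|h_\ell+\sqrt{NT}\,\|X\|_*\Big).
$$
Fix an optimal decomposition and factor $X$ as in (13). Put $m_\ell=h_\ell+\|f_\ell\|^2$ and $M=\sum_\ell|\ell|m_\ell$. Then
$$
|H_{ij}|\le m_i+m_j,\qquad0<M\le2\|H\|_\diamond .
$$

**Step 2. Show that many entries are large relative to these weights.** By duality, $\|H\|_\diamond=\langle W,H\rangle$ for some $W$ with $\|W\|\le\sqrt{NT}$, such that the rows of $WV$ have norm at most $\sqrt{\nu T}$ and the rows of $W^*U$ have norm at most $\sqrt{\nu N}$.

By (14), $\|H^\perp\|_*\le-\langle UV^*,H\rangle$. Therefore
$$
\|H\|_\diamond\le\langle Y,H\rangle,\qquad Y=W-W^\perp-\sqrt{NT}\,UV^*.
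$$
Write $W-W^\perp=WP_V+P_UW(I-P_V)$. By (3), each of the three resulting terms of $Y$ has rows of norm at most $\sqrt{\nu T}$. The symmetric splitting handles the columns. Thus $\|Y_\ell\|_2^2\le9\nu|\ell|$ for every line, and so $\sum Y_{ij}^2(m_i+m_j)\le9\nu M$. The Cauchy–Schwarz inequality gives
$$
\sum_{H_{ij}\ne0}\frac{H_{ij}^2}{m_i+m_j}\ \ge\ \frac{(M/2)^2}{9\nu M}=\frac M{36\nu}. \tag{22}
$$

**Step 3. Construct candidate sets.** Let $\theta$ be the largest power of two not exceeding $1/(17\sqrt\nu)$. Fix $\tau\in2^{\mathbb Z}$, $\rho\in\{\theta,2\theta,\dots,1\}$ and a cell $\mathcal C$, and put $t=\rho\tau/8$. Among the lines that meet $\mathcal C$, discard those with $m_\ell>\tau$ and keep the rest.

By Lemma 3(1), approximate each kept row of $FV^*$ and each kept column of $UG^*$ within $t$. The budget for line $\ell$ is $h_\ell^2$.

In $X$, replace $f_\ell$ by zero unless $\ell$ is kept and $m_\ell>\theta^2\tau/64$. This replacement does not depend on $\rho$, and it changes an entry on two kept lines by at most $\theta\tau/8\le t$. Apply Lemma 4 to the vectors $f_\ell/\sqrt\tau$, with accuracy $\rho/8\ge n^{-2}$, and multiply the atom by $\tau$.

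The sum $\hat H$ of these approximations satisfies $|H_{ij}-\hat H_{ij}|\le4t=\rho\tau/2$ on pairs of kept lines. Let $A(\tau,\rho,\mathcal C)$ be the set of such entries with $|\hat H_{ij}|>\rho\tau/2$. This set lies in the support of $H$, and it contains every entry on two kept lines with $|H_{ij}|>\rho\tau$. It is $k(\tau,\rho,\mathcal C)$-simple, where $k(\tau,\rho,\mathcal C)$ is the number of discarded lines plus the cost of the atoms used.

**Step 4. Bound the total size from below.** Assign to each nonzero entry the $\tau\in2^{\mathbb Z}$ with $\tau/2<\max(m_i,m_j)\le\tau$.

If $|H_{ij}|\le\theta\tau$, the entry contributes at most $4\theta^2(m_i+m_j)$ to (22). These contributions total at most $4\theta^2M\le M/(72\nu)$.

Otherwise, since $|H_{ij}|\le2\tau$, some $\rho$ satisfies $\rho\tau<|H_{ij}|\le2\rho\tau$. The entry then belongs to $A(\tau,\rho,\mathcal C)$ for its cell, and it contributes at most $8\rho^2\tau$. Hence
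$$
\sum_{\tau,\rho,\mathcal C}\rho^2\tau\,|A(\tau,\rho,\mathcal C)|\ \ge\ \frac M{576\nu}. \tag{23}
$$

**Step 5. Bound the total cost from above.** Fix $\mathcal C$. We charge $\sum_{\tau,\rho}\rho^2\tau\,k(\tau,\rho,\mathcal C)$ to the lines that meet $\mathcal C$, using the second bound in (9) for the sum over $\rho$. A line with $m_\ell=0$ is charged nothing. Any other line $\ell$ is charged three amounts.

- Discarding it contributes at most $\frac43\sum_{\tau<m_\ell}\tau\le\frac83m_\ell$.
- Its approximation by Lemma 3 contributes at most $\sum_{\tau\ge m_\ell}\frac{256}3h_\ell^2/\tau\le\frac{512}3m_\ell$.
- The atom from Lemma 4 contributes at most $64\cdot\frac43\cdot128\,m_\ell$ for each $\tau$ with $m_\ell\le\tau<64m_\ell/\theta^2$. There are $O(\log(2\nu))$ such values of $\tau$.

By (12),
$$
\sum_{\tau,\rho,\mathcal C}\rho^2\tau\,k(\tau,\rho,\mathcal C)\ \le\ \frac{CM\log(2\nu)}{n_*}. \tag{24}
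$$
Take $c=1/(1152C)$. If every nonempty candidate had $|A|<c\,n_*k/(\nu\log(2\nu))$, then (24) would contradict (23). So some nonempty candidate satisfies the required bound. It has $k\ge1$, because $0$-simple sets are empty. ∎

### F. Proof of Theorem 2

For $C_2$ large enough, the hypothesis implies $n\ge300\nu$. If recovery fails, some $H\ne0$ vanishes on $\mathcal O$ and satisfies $\|L+H\|_*\le\|L\|_*$. By Lemma 6, $\mathcal O$ then misses a $k$-simple set $A$ with $k\ge1$ and $p|A|\ge cC_2k\log n$. Take $C_2\ge21/c$. By (7) and Lemma 2, this has probability at most $\sum_{k\ge1}n^{10k}n^{-21k}\le n^{-10}$. ∎

### G. Proof of Theorem 3

Split time into $r$ consecutive epochs of equal length, and let the columns of $V$ be their normalized indicators. Let $U$ have orthonormal columns and entries $\pm N^{-1/2}$, obtained by stacking Hadamard matrices. Then $L=UV^*$ obeys (3) and (4) with $\mu=1$.

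Split each epoch into frames of $b\beta$ consecutive slots. Each node delivers a whole frame with probability $2p$ and otherwise loses it, independently over nodes and frames. A set $A$ inside a cell has $a\le\beta$ entries in any one frame of one node. Since $1-e^{-x}\ge x/2$ on $[0,1]$, taking the product over nodes and frames gives
$$
\mathbb E\,e^{-|\mathcal G\cap A|/\beta}=\prod\big(1-2p(1-e^{-a/\beta})\big)\le e^{-p|A|/\beta}.
$$
Markov's inequality yields (1). For $\beta=1$, the entries of a cell are independent, so (7) holds as well.

A given node loses a given epoch with probability
$$
(1-2p)^{T/(rb\beta)}\ge e^{-4pT/(rb\beta)}\ge(Nr)^{-1/2}.
$$
These $Nr$ events are independent. So with probability at least $1-e^{-\sqrt{Nr}}$, some node $i$ loses some epoch $m$. The matrix $L'=(U+\vartheta e_ie_m^*)V^*$ then agrees with $L$ on $\mathcal O$. For small $\vartheta\ne0$, it has rank $r$ and, by continuity, obeys (3) and (4) with $\mu=2$. ∎
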